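# Exponentially slow best-response dynamics in three-player games of perfect information

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2013, 2016) proved that continuous-time best-response dynamics approach Nash equilibrium in generic games of perfect information, and that a weaker form of convergence survives small errors in perceiving the state. We show that neither result holds with polynomial bounds. We construct generic three-player centipede games with $9n+4$ decision nodes and polynomially bounded integer payoffs. From the uniform initial state, and from most others, every best-response dynamic needs time at least $2^n$ to bring the normalized Nash gap below a fixed inverse polynomial in $n$, and fictitious play needs at least $2^{2^n}$ periods. Suitably chosen perception errors of size $2^{-2^n}$ keep the gap above that level forever. In contrast, in a generic two-player game of perfect information without chance moves, the continuous-time dynamic from almost every initial state changes direction at most quadratically often in the size of the tree.

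**JEL classification:** C72, C73, D83.

**Keywords:** best-response dynamics, fictitious play, perfect information, centipede games, speed of convergence.

## 1 Introduction

An adaptive process supports equilibrium as a prediction only if it converges within a relevant horizon. Games of perfect information look like a favorable case. Backward induction solves them in linear time, and Xu (2013, 2016), answering a question of Cressman (2003), proved that in the generic case all continuous-time best-response trajectories approach a Nash equilibrium component.

Xu also considered players who misperceive the state by at most $\mu$, in the spirit of Gilboa and Matsui (1991). For each generic game and each $\epsilon>0$, Xu's Theorems 4.2 and 4.3 give a tolerance $\mu(\epsilon)$ and a horizon $T(\epsilon)$. An interior trajectory with errors within this tolerance is $\epsilon$-close to equilibrium during a fraction $1-\epsilon$ of any longer horizon. (We use the numbering of the 2013 version.)

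These constants depend on the game. We show that they can be extreme even with three players, a tree consisting of one path with exits, and payoffs of polynomial size.

**Main Result 1:** *There are generic three-player centipede games with $9n+4$ decision nodes and polynomially bounded integer payoffs in which, from the uniform initial state and most others, every best-response dynamic needs time $2^n$ to reach a certain inverse-polynomial Nash gap. Fictitious play needs $2^{2^n}$ periods.*

**Main Result 2:** *In the same games and from the same states, some approximate best-response dynamic with errors at most $2^{-2^n}$ never reaches that gap. In the long run it is at distance more than $1/2$ from every Nash equilibrium for more than $1/13$ of the time.*

The number of players in the continuous-time lower bound is the smallest possible.

**Main Result 3:** *In a generic two-player game of perfect information with $N$ leaves and no chance moves, the continuous-time best-response dynamic from almost every initial state changes direction fewer than $N^2$ times.*

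Earlier lower bounds concern discrete fictitious play in other classes of games. Brandt, Fischer and Harrenstein (2013) show that exponentially many periods may pass before an equilibrium action is used. Panageas et al. (2023) obtain a super-exponential bound for approximate equilibrium in two-player potential games.

The closest result that we know is the doubly exponential bound of Anagnostides et al. (2026) for potential games. It uses $n$ players, accuracy about $2^{-n}$, a prescribed initial profile, and a payoff table with $2^n$ entries in which the long trajectory is written out. Our games have three players and a reduced normal form with $O(n^3)$ entries, and the accuracy is inverse polynomial. We know of no earlier superpolynomial lower bound for the continuous-time dynamic in games of perfect information.

The construction starts from an observation in Xu (2013, Lemma 3.2): a player's conditional behavior in a subgame stays fixed while her own best response avoids that subgame. We use such frozen behavior as memory and make the dynamic count in binary. Counters are a familiar device in lower bounds for improvement algorithms; see Friedmann (2009). The difficulty here is that all players revise continuously and at the same rate, so the payoffs alone must enforce the order of events.

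Main Result 3 combines the improvement principle of Monderer and Sela (1997) with the accounting of avoided outcomes due to Kukushkin (2002) and Le Roux and Pauly (2020). The latter authors prove a quadratic bound for pure improvement steps that alter moves only on the new path of play. We show that their potential also controls the two-player best-response dynamic, whose steps need not have that form.

## 2 The Model

All games are finite, have perfect information, and have no chance moves. A game is *generic* if each player's payoffs at the leaves are distinct. As in Xu (2013), we identify pure strategies that give the same leaf against every choice of the opponents. These classes, called quasi-strategies there, are simply called strategies here.

A *state* $x$ is a profile of mixed strategies, and $BR^i(x)$ is the set of pure best responses of player $i$. Let $NE[\epsilon]$ be the set of states within distance $\epsilon$ of a Nash equilibrium in the supremum norm. The *Nash gap* is
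$$\operatorname{gap}(x)=\max_i\max_{g}\,\bigl(u^i(g,x^{-i})-u^i(x)\bigr).$$

A *best-response dynamic* is an absolutely continuous solution of
$$\dot x^i_t=g^i_t-x^i_t,\qquad g^i_t\in\operatorname{conv}BR^i(x_t)\quad\text{for almost every }t\ge0.$$
In a *$\mu$-dynamic*, $g^i_t$ is instead a pure best response to some state within distance $\mu$ of $x_t$. A *fictitious play* starts from a state $x_1$ and satisfies $(t+1)x^i_{t+1}=tx^i_t+g^i_t$ with $g^i_t\in BR^i(x_t)$. Ties may be broken arbitrarily.

We work with cumulative *weights*. For a continuous-time dynamic, put $s=e^t$ and $w(s)=sx_t$. For a fictitious play, put $w(s)=sx_s$ at integers and interpolate linearly. In both cases each player has total weight $s$ and adds weight at unit rate to the strategies she currently uses.

We call $w$ a *path of mesh $0$* if it comes from a best-response dynamic. If $1/\delta$ is a positive integer, a *path of mesh $\delta$* uses, on each interval $[r\delta,(r+1)\delta)$, pure best responses to the state at the left endpoint. Fictitious play has mesh $1$.

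A *schedule* specifies which strategies are allowed on each of finitely many half-open intervals with integer endpoints. To verify a schedule, it suffices to show that if it has been followed up to $s$, then every strategy forbidden at $s$ is strictly beaten at $s$. For positive mesh, this is induction. For mesh $0$, the strict inequalities persist for a short time by continuity, so the maximal interval on which the schedule holds cannot end early.

## 3 Continuous-Time Best-Response Dynamics

Fix $n\ge4$, put $K=3n+3$, and fix an integer $\lambda\ge1000K$. The game $\Gamma_n$ has rounds $k=0,1,\dots,3n$. In round $k$, players 1, 2 and 3 may in turn stop the game, at the leaves $a_k$, $b_k$ and $c_k$ respectively. If nobody stops, player 2 chooses between two final leaves $e$ and $f$.

Round $k$ has *type I* if $k=0$ or $k\equiv1\pmod 3$, *type II* if $k\equiv2\pmod 3$, and *type III* otherwise. The payoffs of players 1 and 3 are as follows.

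| | type I | type II | type III |
|---|---|---|---|
| $u^1(a_k)$ | $-4k$ | $-4k$ | $-4k$ |
| $u^1(b_k)$ | $\lambda^{23}+k$ | $-4k+2$ | $-4k+5$ |
| $u^1(c_k)$ | $-4k-1$ | $-4k-1$ | $-4k-1$ |
| $u^3(a_k)$ | $\lambda^{15}+2k$ | $\lambda^{15}+2k$ | $-4k+6$ |
| $u^3(b_k)$ | $\lambda^{15}+2k+1$ | $\lambda^{15}+2k+1$ | $\lambda^{15}+2k+1$ |
| $u^3(c_k)$ | $-4k$ | $-4k$ | $-4k$ |

Those of player 2 are as follows.

| | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| $u^2(a_k)$ | $-1$ | $-\lambda^{-60}$ | $2k-3$ |
| $u^2(b_k)$ | $-2\lambda^{-60}$ | $0$ | $2k-2$ |
| $u^2(c_k)$ | $-\lambda^{-30}$ | $-\lambda^{30}-1$ | $-\lambda^{30}-k$ |

Finally,
$$u(e)=(-4K+5,\;2K-3,\;-4K+6),\qquad u(f)=(\lambda^{62},\,-2,\,\lambda^{62}).$$
The game is generic and has $9n+4$ decision nodes. Call a state *admissible* if every strategy has probability at least $\lambda^{-2}$.

**Theorem 3.1.** *Start $\Gamma_n$ from any admissible state.*

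1. *For every best-response dynamic there is $T\ge2^n\ln\lambda$ such that $\operatorname{gap}(x_t)\ge\lambda^{-300}$ for all $t\le T$, and*
$$\frac1T\int_0^T\mathbb 1_{\{x_t\notin NE[1/2]\}}\,dt>\frac1{13}.$$
2. *Every fictitious play has $\operatorname{gap}(x_t)\ge\lambda^{-300}$ for all $t\le\lambda^{2^n}$, and $x_t\notin NE[1/2]$ for some $t>\lambda^{2^n}$.*

**Remark 1:** Take $\lambda=1000K$. Multiplying the payoffs by $\lambda^{60}$ makes them integers of polynomial size and leaves the dynamics unchanged. If they are rescaled to $[0,1]$ instead, the gap is at least $\lambda^{-363}$.

**Remark 2:** Each player has at most $K$ strategies. Hence the uniform state is admissible, and by a union bound the inadmissible states have relative volume at most $3K^2/\lambda^2\le3\cdot10^{-6}$.

The rounds of type III serve as the digits of a counter. A digit is set if all three players have left much more weight there than in the neighboring rounds. Players 1 and 3 advance along the tree and player 2 follows. They pass over the set digits, which erases them, and halt at the first unset digit.

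Player 1 then returns to the root *before* player 2 arrives at that digit. His arrival makes it attractive for her to continue beyond it. But she now stops at the root, so she cannot act on this until all lower digits have been counted through again.

### 3.1 Notation and preliminary results

*Plan $p$*, for $0\le p\le3n$, is the strategy that stops in round $p$. *Plan $K$* never stops and, for player 2, chooses $e$. Player 2's remaining strategy chooses $f$. It is never a best response, so its weight is a constant $D\in[\lambda^{-2},1]$.

Write $A_p,B_p,C_p$ for the weights of players 1, 2, 3 on plan $p$. When describing player 2's distribution we count the strategy $f$ as part of plan $K$, so that $B_K$ includes $D$. Symbols such as $C_{>p}$ denote sums of weights. Weights on plan $K$ are always positive.

Two plans $p<q$ of a player differ only if the opponents allow her node in round $p$ to be reached. We say *at $p$* to mean conditional on that event. The opponents' plans remain independent under this conditioning. Plan $q$ beats plan $p$ exactly when its expected payoff at $p$ exceeds the payoff from stopping there.

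Once $B_K\ge\lambda^{63}/2$, the expected payoffs of players 1 and 3 at the last decision node exceed their payoffs at $e$ by at most $3/\lambda$. From then on, for these two players, we treat that node as a leaf $e$ with those expected payoffs.

Put $H_1=\lambda^{23}$ and $H_3=\lambda^{15}$.

**Lemma 3.2.** *Let $i\in\{1,3\}$ and $p<q$. Let $v$ be player $i$'s payoff from stopping in round $p$, and let $Y$ be the random payoff of her plan $q$ at $p$.*

- *(a) If $\Pr(Y\ge H_i)\ge\lambda/(100H_i)$, then $\mathbb EY\ge v+1/2$.*
- *(b) If $\Pr(Y\ge v+1)\ge1-10/\lambda$, then $\mathbb EY\ge v+1/2$.*
- *(c) Suppose $q<K$ or $B_K\ge\lambda^{63}/2$. If $\Pr(Y>v-1/2)\le10/(\lambda H_i)$, then $\mathbb EY<v$.*

*Proof.* We have $Y\ge-4K$ and $-4K\le v\le0$. In (a), $\mathbb EY\ge\lambda/100-4K\ge6K$. In (b), $\mathbb EY-v\ge1-10/\lambda-40K/\lambda$. In (c), $Y-v\le3H_i$, so $\mathbb EY-v\le-\frac12(1-10/\lambda)+30/\lambda<0$. □

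We refer to these as tests (a), (b) and (c). Tests (a) and (b) are always applied with $q=K$. For player 2, put $h_p=C_p/C_{\ge p}$.

**Lemma 3.3.** *The following hold for player 2.*

- *(d) If $h_p\le\lambda^{-31}$, the next plan after $p$ beats $p$.*
- *(e) If $h_p\ge\lambda^{-29}$ and $p\ge1$, then $p$ beats all later plans. If $h_0\ge\lambda^{-29}$, then $0$ beats $1$.*
- *(f) Plan $q\ge3$ beats $0$ if $A_q\ge(1-1/\lambda)A_{>0}$, $C_q\ge(1-\lambda^{-31})C_{>0}$ and $C_{>0}\ge\lambda^{-29}s$.*

*Proof.* (d) At $p\ge1$, the next plan loses at most $2\lambda^{30}$ with probability $h_p$, and otherwise gains at least $1$. At $0$, the same holds with both amounts multiplied by $\lambda^{-60}$.

(e) At $p\ge1$, a later plan earns at most $-\lambda+2K<0\le u^2(b_p)$. At $0$, plan $1$ earns at most $-\lambda^{-59}<u^2(b_0)$.

(f) Given that nobody stops in round $0$, plan $q$ earns at least $3$ with probability at least $1-2/\lambda$. It ends at a $c$-leaf with probability at most $\lambda^{-31}$, and all other possible leaves pay at least $-1$. Its conditional mean is therefore at least $2$. So at $0$ it earns at least $2\lambda^{-29}-\lambda^{-30}>0$. □

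The next definition describes the counter between operations.

**Definition 3.4.** Let $k$ be a round of type I or II. Let $M$, the set of *marks*, consist of $K$ and some rounds of type III greater than $k+1$. The weights are *in position $(k,M)$* at an integer time $\sigma$ if the following hold.

- **(P1)** $A_k,C_k\ge(1-1/\lambda)\sigma$, and $B_K\ge\lambda^{63}/2$.
- **(P2)** For consecutive elements $p<m$ of $\{k\}\cup M$,
$$A_m\ge(1-\lambda^{-16})A_{>p},\qquad B_m\ge(1-\lambda^{-32})B_{>p},\qquad C_m\ge(1-\lambda^{-32})C_{>p}.$$
- **(P3)** If $k=0$, then $C_{>0}\le\lambda^{-28}\sigma$.
- **(P4)** If $k\ge1$, let $j\in\{k-1,k-3\}$ be the last round of type I before $k$. Then
$$B_j\ge(1-\lambda^{-24})\sigma,\qquad C_{<k}\le\lambda^{-28}\sigma,\qquad C_{<j}\le\lambda^{-32}\sigma.$$
If $j=k-3$, then also $B_{k-1}\ge\lambda B_{>k}$.

The following three lemmata hold for paths of every mesh. They are proved in the Appendix.

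**Lemma 3.5 (start).** *From an admissible state, the weights reach position $(0,\{K\})$ at some time $\sigma_0\in[\lambda^{85},\lambda^{92}]$.*

**Lemma 3.6 (advance).** *Suppose the weights are in position $(k,M)$ at $\sigma$. Put $k'=k+3$ if $k+2\in M$, and $k'=k+1$ otherwise. Assume $k'\le3n$, and let $m$ be the least mark above $k'$. Put $\tau=\lfloor\lambda^{29}C_k(\lambda^6\sigma)\rfloor$ if $k$ has type I, and $\tau=\lambda^{22}\sigma$ if it has type II. The following schedule holds on $[\sigma,\tau)$.*

- *Player 2 uses only plans $j,\dots,k$ (only $0$ and $m$ if $k=0$), and only $k$ from $\lambda^4\sigma$ on.*
- *Player 1 uses only $k$ and $k'$, and only $k'$ from $\lambda^5\sigma$ on.*
- *Player 3 uses only $k$ and $k'$, and only $k'$ from $\lambda^6\sigma$ on.*

*If $k$ has type I, then $\lambda^{28}\le\tau/\sigma\le\lambda^{35}$, and the weights are in position $(k',M\setminus\{k+2\})$ at $\tau$.*

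**Lemma 3.7 (return).** *Suppose the weights are in position $(k,M)$ at $\sigma$, with $k$ of type II. Put $l=k+1$ and $\sigma'=\lfloor\lambda^{29}C_{>0}(\lambda^{54}\sigma)\rfloor$. The following schedule holds on $[\lambda^{22}\sigma,\sigma')$.*

- *Player 1 uses only $l$ and $0$, and only $0$ from $\lambda^{28}\sigma$ on.*
- *Player 2 uses only $k$ and $l$: only $k$ before $\lambda^{28}\sigma$, and only $l$ from $\lambda^{38}\sigma$ on.*
- *Player 3 uses only $l$ and $0$: only $l$ before $\lambda^{42}\sigma$, and only $0$ from $\lambda^{54}\sigma$ on.*

*Moreover $\lambda^{70}\le\sigma'/\sigma\le\lambda^{83}$, and the weights are in position $(0,M\cup\{l\})$ at $\sigma'$.*

### 3.2 Proof of Theorem 3.1

Call the passage from one position $(k,M)$ to the next a *stage*, of the same type as $k$.

**Step 1: counting.** Define
$$\operatorname{val}(M)=\sum_{1\le i\le n,\ 3i\in M}2^{i-1}.$$
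Suppose the position is $(0,M)$ with $\operatorname{val}(M)<2^n-1$, and let $i\ge1$ be least with $3i\notin M$. By Lemmata 3.6 and 3.7, the next stages have $k=0$, then $k=1,4,\dots,3i-2$, and then $k=3i-1$. They delete the marks $3,\dots,3i-3$, create the mark $3i$, and return to $k=0$. Thus they increase $\operatorname{val}$ by one.

After $\sigma_0$ the path performs $R=2^n-1$ such increments. Let $S$ be the time at which they end. Each increment has one stage of type II, two stages of type I, and a further stage of type I for each deleted mark. In particular, each multiplies $s$ by at least $\lambda^{126}$. At most $R$ marks are deleted in total, so
$$85+126R\le\log_\lambda S\le92+188R.\tag{3.1}$$

**Step 2: the Nash gap.** For $s\le\lambda^5\sigma_0\le\lambda^{97}$, the leaf $f$ has probability at least $(\lambda^{-2}/s)^3\ge\lambda^{-297}$. Player 2 gains at least this much by replacing $f$ with $e$.

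Now consider a stage from $(k,M)$ at $\sigma$ to the next position at $\sigma'$. Let $\lambda^5\sigma\le s\le\min\{\lambda^5\sigma',S\}$. We claim that, for player 1 at $k$, plan $K$ earns at least $1/2$ more than stopping.

If $k$ has type I, then $B_k\ge\lambda^{-5}s/2$ and $C_{\ge k}\ge s/2$. Test (a) applies to the leaf $b_k$.

If $k$ has type II, then $B_k\ge\lambda^5\sigma/2$. Until $\lambda^{28}\sigma$ we have $B_{>k}\le\sigma$. Afterwards we have $B_{>k+1}\le\sigma$ and $C_k\le2\lambda^{-22}C_{k+1}$. These last bounds persist in the next stage, which uses only plans $0$, $1$ and $k+1$. In both cases, plan $K$ at $k$ ends at $b_k$ or $b_{k+1}$ with probability at least $1-1/\lambda$. Test (b) proves the claim.

Each of $A_k,B_k,C_k$ is at least $\sigma/2$, and $s\le\lambda^{88}\sigma$. By moving her probability from plan $k$ to plan $K$, player 1 gains at least $\frac12(\lambda^{-88}/2)^3$. Hence the gap is at least $\lambda^{-297}$ throughout $[1,S]$.

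**Step 3: the distance to equilibrium.** Every Nash equilibrium of $\Gamma_n$ reaches a single leaf. Otherwise, let $z',z$ be the last two leaves with positive probability, in their order along the tree. The player who chooses $z'$ has in her support one strategy that chooses $z'$, and another that leads from the same node to $z$ with certainty. She is therefore indifferent between $z'$ and $z$, contrary to genericity.

For $k$ of type II we have $u^1(b_k)<u^1(a_0)$. So no equilibrium gives $b_k$ positive probability.

In a stage of type II, for $s\in[\lambda^7\sigma,\lambda^{22}\sigma]$, the three players put probability at least $1-1/\lambda$ on plans $k+1$, $k$ and $k+1$ respectively. Every state within distance $1/2$ then gives $b_k$ positive probability. Thus the state lies outside $NE[1/2]$ on this interval, which has length $15\ln\lambda$ in the time $t=\ln s$.

Take $T=\ln S$. By (3.1), the fraction of $[0,T]$ spent outside $NE[1/2]$ is at least $15R/(92+188R)$. This exceeds $1/13$ because $R\ge15$, which proves part 1. Part 2 follows with mesh $1$, since the last increment starts after $\lambda^{126(R-1)}>\lambda^{2^n}$. □

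**Comment:** A path of mesh $\delta>0$ is a $\delta$-dynamic in the time $t=\ln s$, and the proof covers every mesh. So the horizon in Xu's Theorem 4.2 satisfies $T(1/13)>2^n$ for $\Gamma_n$, however small the tolerance is chosen.

## 4 Approximate Best-Response Dynamics

The exact dynamic eventually runs out of digits. By then, the weight that records the highest digit is doubly exponentially small. Players who misplace this weight can repeat the second half of the count indefinitely.

**Theorem 4.1.** *Let $\mu\ge\lambda^{-2^n}$. From every admissible state of $\Gamma_n$ there is a $\mu$-dynamic such that $\operatorname{gap}(x_t)\ge\lambda^{-300}$ for all $t\ge0$, and*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb 1_{\{x_t\notin NE[1/2]\}}\,dt\ge\frac{15}{188}>\frac1{13}.$$
*In particular, the tolerance in Xu's Theorems 4.2 and 4.3 must satisfy $\mu(1/13)<\lambda^{-2^n}$ for $\Gamma_n$.*

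*Proof.* Put $\delta=\lambda^{-2^n}/2$. We keep actual weights $w$ and perceived weights $z$, initially equal. On each interval of the grid of mesh $\delta$, the players use pure best responses to $z$ at the left endpoint. Both $w$ and $z$ receive the resulting increments.

Whenever the counter in $z$ reaches a position $(0,M)$ of value $2^n-1$, alter $z$ by moving each player's weight from plan $3n$ to plan $K$. The new weight on $K$ is at least the old weight on $3n$, and the tails beyond all earlier rounds are unchanged. Hence $z$ is now in position $(0,M\setminus\{3n\})$, of value $2^{n-1}-1$. Lemmata 3.6 and 3.7 apply again, and the next alteration occurs after $2^{n-1}$ increments.

While the value rises from $2^{n-1}+1$ to $2^n-1$, nobody uses plan $3n$ or $K$. So at an alteration time $\sigma$, each player's total weight on these plans is at most $\theta\sigma$, where
$$\theta=\lambda^{-126(2^{n-1}-2)}\le\min\{\delta,\lambda^{-756}\}.$$
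This total is the same in $z$ and $w$. The difference $z-w$ is supported on these two plans and is constant between alterations. Thus $\|z(s)-w(s)\|_\infty\le\theta s$ at all times.

The actual state moves by at most $\delta$ within a grid interval. The players therefore respond to a state within $\theta+\delta\le\mu$ of the actual one, and $x_t=e^{-t}w(e^t)$ is a $\mu$-dynamic.

Step 2 of Section 3.2 gives $\operatorname{gap}(z(s)/s)\ge\lambda^{-297}$ for all $s$. An alteration does not affect that argument, because the stage preceding it has $k=2$. The gaps of $z(s)/s$ and $w(s)/s$ differ by at most $12\theta\lambda^{62}$, which gives the first assertion.

The estimates in Step 3 use only the increments within a stage, so they apply to $w$. Between successive alterations there are $2^{n-1}$ stages of type II and at most $3\cdot2^{n-1}$ of type I. Such a cycle lasts at most $188\cdot2^{n-1}\ln\lambda$, of which at least $15\cdot2^{n-1}\ln\lambda$ is spent outside $NE[1/2]$. □

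## 5 Games with Two Players

In Lemma 3.7, player 1 stops at the root while the other two go on reacting to each other in the subgame she has left. With two players, only one can be active in a subgame off the current play. This rules out a counter.

**Theorem 5.1.** *Consider a generic two-player game of perfect information with $N$ leaves and no chance moves. For every interior initial state outside a finite union of hyperplanes, the best-response dynamic is unique, and its pair of best responses changes fewer than $N^2$ times. If the payoffs lie in $[0,1]$ and $0<\epsilon<1$, the total time during which $\operatorname{gap}(x_t)>\epsilon$ is at most $N^2\ln(1/\epsilon)$.*

The bound does not depend on how close together the payoffs are. The proof is in Section A.4.

## 6 Further Comments

1. In Theorem 3.1, the bound valid at all times up to $T$ is inverse polynomial. The constant distance $1/2$ is obtained for a constant fraction of those times. We do not know whether a constant normalized gap can persist for an exponentially long initial interval.

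2. Theorem 5.1 concerns continuous time and almost every initial state. It does not cover discrete fictitious play, where both players may switch in the same period.

3. The exponents in $\Gamma_n$ were chosen to separate the switching times widely. They have not been optimized.

## A Appendix

In Sections A.1–A.3 we verify schedules as explained in Section 2. All estimates at time $s$ assume that the schedule has been followed up to $s$.

### A.1 Proof of Lemma 3.5

Put $\sigma_0=\lfloor\lambda^{29}C_{>0}(\lambda^{63})\rfloor$. The schedule on $[1,\sigma_0)$ is the following.

- Players 1 and 3 use only $K$ and $0$: only $K$ before $\lambda^{57}$, and only $0$ from $\lambda^{63}$ on.
- Player 2 uses only $K$ from $\lambda^{32}$ on.

Under this schedule, players 1 and 3 each have total weight at most $1$ on plans $1,\dots,3n$. Also $C_{>0}(\lambda^{63})\in[\lambda^{57}/2,\lambda^{63}]$. This gives the stated range for $\sigma_0$, and $C_{>0}\ge\lambda^{-29}s$ on $[\lambda^{57},\sigma_0]$.

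*Players 1 and 3.* Before $\lambda^{57}$ we have $A_K/s,\,C_K/s\ge\lambda^{-2}$. So plan $K$ reaches $f$ with probability at least $\lambda^{-2}D/s\ge\lambda^{-61}$. At every $p$ it earns at least $\lambda-4K>0$, and it beats all other plans.

From $\lambda^{57}$ on, consider a plan $1\le p\le3n$ at $0$. It ends at a $b$-leaf with probability at most $2\lambda^{-25}$. For player 3, it ends at an $a$-leaf with probability at most $2\lambda^{-57}$. All its other possible leaves pay at most $-1$. By test (c), $0$ beats $p$. From $\lambda^{63}$ on we have $B_K\ge\lambda^{63}/2$, and the same argument covers $p=K$.

*Player 2.* From $\lambda^{32}$ on, $h_p\le\lambda^{-31}$ for $1\le p\le3n$. The same holds for $p=0$ until $\lambda^{57}$. Test (d) excludes these plans. After $\lambda^{57}$, test (f) with $q=K$ excludes $0$.

At $\sigma_0$ we have $A_0,C_0\ge\sigma_0-\lambda^{63}$, $B_K\ge\sigma_0-\lambda^{32}$, and $A_K,C_K\ge\lambda^{57}/2$. These give (P1) and (P2). The definition of $\sigma_0$ gives (P3). □

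### A.2 Proof of Lemma 3.6

Under the schedule, $A_k,C_k\ge\sigma/2$ and $A_{\ge k},C_{\ge k}\ge s/2$. Among the weights on plans above $k$, only $A_{k'}$, $C_{k'}$ and, if $k=0$, $B_m$ can grow.

We have $m\ge k'+2$, and the element of $\{k\}\cup M$ preceding $m$ is $k'-1$. Hence (P2) gives
$$A_m\ge(1-\lambda^{-16})A_{>k'},\qquad B_m\ge(1-\lambda^{-32})B_{\ge k'},\qquad C_m\ge(1-\lambda^{-32})C_{>k'}.\tag{A.1}$$
By the choice of $\tau$, we also have $h_k\ge C_k/s\ge\lambda^{-29}$.

**Player 2, when $k\ge1$.** Test (e) excludes all plans above $k$. By (P4), $h_p\le2\lambda^{-32}$ for $p<j$. The same bound holds for all $p<k$ once $s\ge\lambda^4\sigma$. Test (d) excludes these plans.

**Player 2, when $k=0$.** Test (e) excludes plan $1$. By (P2), $h_p\le\lambda^{-31}$ for $2\le p<m$, and $h_m\ge1/2$. So tests (d) and (e) leave only $0$ and $m$.

Let $s\ge\lambda^4\sigma$. If $h_1\ge1/2$, then $1$ beats $m$. Otherwise (P3) gives $C_{>0}\le2C_{>1}\le2\lambda^{-32}s$. Then at $0$, plan $m$ earns at most
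$$-\lambda^{-30}/2+4K\lambda^{-32}<u^2(b_0).$$
In either case $m$ is excluded.

**Player 1.**

*Plans above $k'$.* At $k'$, player 2's plan is $m$ except with probability $\lambda^{-32}$, by (A.1). In that event a later plan ends at a later $a$-leaf, at a $c$-leaf, or at $b_m$ (at $e$ if $m=K$). Each pays at most $-4k'-1/2$. By test (c), $k'$ beats every later plan.

*Plans $p\in\{k+1,k+2\}$, when $k'=k+3$.* At $p$, plan $K$ ends at $b_{k+2}$ except with probability $2\lambda^{-32}$, by (P2). This leaf pays at least $1$ more than $a_p$. Test (b) excludes $p$.

*Plans $p\le j$, when $k\ge1$ and $s\le\lambda^{22}\sigma$.* Plan $K$ reaches $b_j$ with probability at least $(B_j/s)(C_{\ge k}/s)\ge\lambda^{-22}/4$. Test (a) excludes $p$.

*Plans $j<p<k$.* These exist only if $j=k-3$, in which case $k$ has type I. By (P4), at $p$ player 2's plan exceeds $k$ with probability at most $1/\lambda$, and player 3's plan is below $k$ with probability at most $2\lambda^{-28}$. Otherwise plan $K$ ends at one of $b_p,\dots,b_k$, each paying at least $1$ more than $a_p$. Test (b) excludes $p$.

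*From $\lambda^5\sigma$ on.* Now $B_k\ge(1-1/\lambda)s$. If $k$ has type I, plan $K$ reaches $b_k$ with probability at least $1/4$, and test (a) excludes every $p\le k$. If $k$ has type II, test (b) applied to $b_k$ excludes $k$. The earlier plans are then covered above, because $s<\lambda^{22}\sigma$.

**Player 3.**

*Plans above $k'$.* At $k'$, both opponents' plans are $m$ except with probability $2\lambda^{-16}$. In that event a later plan ends at a later $c$-leaf or at $a_m$ (at $e$ if $m=K$). Each pays at most $-4k'-1/2$, so test (c) applies.

*Plans $p<k$.* Until $\lambda^5\sigma$, player 1's plan is $k$ with probability at least $\lambda^{-5}/2$ at $p$. Afterwards, with probability at least $1/4$, her plan is at least $k$ and player 2's plan is $k$. In either event plan $K$ ends at $a_k$ or at a $b$-leaf. Test (a) excludes $p$.

*Plan $k+1$, when $k'=k+3$.* At $k+1$, player 2's plan is $k+2$ except with probability $\lambda^{-32}$. Then plan $K$ ends at $a_{k+2}$ or $b_{k+2}$, and test (b) applies.

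*Plan $k+2$, when $k'=k+3$.* If $A_{k+3}\ge A_{>k+3}$, then at $k+2$ plan $K$ reaches $a_{k+3}$ with probability at least $1/2$, and test (a) applies. Otherwise (P2) gives
$$A_{>k}-A_{k+2}\le A_{k+1}+2A_{>k+3}\le2\lambda^{-16}A_{>k}.$$
Then at $k$, plan $k+2$ ends at $a_{k+2}$ except with probability $3\lambda^{-16}$. This leaf pays $-4k-2$, so $k$ beats $k+2$ by test (c).

*Plan $k$, from $\lambda^6\sigma$ on.* Now $A_{k'}\ge(1-1/\lambda)s$. At $k$, plan $K$ ends at $a_{k'}$ or at a $b$-leaf with probability at least $1-1/\lambda$. These leaves pay at least $2$ more than $c_k$. Test (b) excludes $k$.

This verifies the schedule.

**The new position.** Let $k$ have type I. Since $C_k(\lambda^6\sigma)\in[\sigma/2,\lambda^6\sigma]$, the bounds on $\tau$ hold. At $\tau$ we have $A_{k'},C_{k'}\ge\tau-\lambda^6\sigma$, which gives (P1). Condition (P2) follows from (A.1), since the weights beyond $m$ have not changed.

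The last round of type I before $k'$ is $k$, and
$$B_k\ge\tau-\lambda^4\sigma\ge(1-\lambda^{-24})\tau,\qquad C_{<k'}\le2C_k\le\lambda^{-28}\tau,\qquad C_{<k}\le\lambda^{-28}\sigma\le\lambda^{-32}\tau.$$
If $k'=k+3$, the old condition (P2) gives $B_{k+2}\ge\lambda B_{>k'}$. This proves (P4). □

### A.3 Proof of Lemma 3.7

Here $j=k-1$, and $k'=l$ in the notation of Lemma 3.6. The two schedules together give the following facts for $\lambda^{22}\sigma\le s\le\sigma'$.

1. Player 1 has weight at most $\lambda^5\sigma$ outside $\{0,l\}$, and $A_l\ge\lambda^{22}\sigma/2$. Hence $A_l\ge(1-\lambda^{-16})A_{>0}$.
2. Player 2 has weight at most $\lambda^4\sigma$ outside $\{k,l\}$, and at most $\lambda^{38}\sigma$ outside $\{l\}$. Also $B_{<j}\le\lambda^{-24}\sigma$ and $B_k\ge\frac12\min\{s,\lambda^{28}\sigma\}$.
3. Player 3 has weight at most $\lambda^6\sigma$ outside $\{0,l\}$, and $C_l\ge\frac12\min\{s,\lambda^{42}\sigma\}$.

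Thus $C_{>0}(\lambda^{54}\sigma)\in[\lambda^{42}\sigma/2,\lambda^{54}\sigma]$. This gives the bounds on $\sigma'$, and $C_{>0}\ge\lambda^{-29}s$ throughout.

**Player 1.** A plan $1\le p\le j$ pays at most $-1$ unless player 2's plan is below $j$. That event has probability at most $\lambda^{-24}$, so $0$ beats $p$ by test (c).

Before $\lambda^{28}\sigma$, player 2 has added no weight above $k$. Plan $k$ and the plans above $l$ are therefore excluded exactly as in Section A.2.

From $\lambda^{28}\sigma$ on, player 2's plan is $k$ or $l$ except with probability $\lambda^{-24}$. In that event every plan $p\ge1$ pays at most $-1$. Test (c) shows that $0$ beats all of them.

**Player 2.** Since $h_l\ge1/2$, test (e) excludes the plans above $l$. For $1\le p<k$, (P4) gives $h_p\le\lambda^{-28}\sigma/C_l\le\lambda^{-31}$, so test (d) applies. The same bound holds for $p=0$ until $\lambda^{42}\sigma$. After that, test (f) with $q=l$ excludes $0$, by facts 1 and 3.

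Before $\lambda^{28}\sigma$ we have $h_k\ge\lambda^{-28}/2$, so $k$ beats $l$ by test (e). From $\lambda^{38}\sigma$ on we have $h_k\le2\lambda^{-32}$, so test (d) excludes $k$.

**Player 3.** No weight above $l$ has changed, so the plans above $l$ are excluded as in Section A.2. At $k$, plan $K$ ends at $a_l$ except with probability $\lambda^{-16}$. Test (b) excludes $k$.

At $0$, a plan $1\le p<k$ ends at $c_p$ except with probability $\lambda^{-16}+2\lambda^{-18}$, by facts 1 and 2. So $0$ beats $p$ by test (c).

Before $\lambda^{42}\sigma$, fact 2 gives $B_k\ge\lambda^{-14}s/2$. At $0$, plan $K$ therefore reaches $b_k$ with probability at least $\lambda^{-14}/4$. Test (a) excludes $0$.

From $\lambda^{54}\sigma$ on, both opponents' plans at $0$ are $l$ except with probability $2\lambda^{-16}$. Plan $l$ then ends at $a_l$, which pays at most $-6$. By test (c), $0$ beats $l$.

**The new position.** At $\sigma'$ we have $A_0,C_0\ge\sigma'-\lambda^{54}\sigma$, which gives (P1). For the pair $(0,l)$, the three relative errors in (P2) are at most
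$$\lambda^{-16},\qquad\lambda^{38}\sigma/\sigma'\le\lambda^{-32},\qquad2\lambda^{-36},$$
by facts 1–3. The other pairs inherit (P2), since no weight above $l$ has changed. The definition of $\sigma'$ gives (P3). □

### A.4 Proof of Theorem 5.1

**Step 1: the players switch one at a time.** Let $V$ be the vector space of pairs $(w^1,w^2)$ with equal total mass. Consider the finitely many linear forms
$$\ell(w)=u^i(g,w^j)-u^i(g',w^j),$$
where $j\ne i$ and $g\ne g'$ are strategies of player $i$. By genericity none vanishes identically on $V$. Discard the initial states at which one of them vanishes.

From $w_0$, the weights move in the direction $v_1$ given by the unique best responses. They do so until the first point $w_1$, if any, at which some player $i$ has a second best response. The form $\ell_1$ comparing it with her current strategy satisfies $\ell_1(w_1)=0$ and $\ell_1(v_1)\ne0$. Call $w_1$ *simple* if every form vanishing there is a multiple of $\ell_1$.

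Forms of different players can be proportional on $V$ only if both are multiples of the total mass, and such forms do not vanish at $w_1$. So at a simple point, player $j$ has no tie and keeps his strategy $g^j$ for a while. All vanishing forms then change at a nonzero rate. Player $i$ must switch from $g$ to a unique new best response $g'$, and
$$u^i(g',g^j)>u^i(g,g^j).\tag{A.2}$$
This is the improvement principle. As long as the switching points are simple, we obtain in the same way a unique continuation $v_2,w_2,\ell_2,\dots$.

Fix such a sequence of directions and forms up to index $m$. Then $w_r=P_rw_{r-1}$, where $P_r$ is the projection onto $\ker\ell_r$ along $v_r$. The form $\ell_r$ depends only on the weights of the player who does not switch at $w_r$. Hence $\ell_r(v_{r+1})=\ell_r(v_r)\ne0$, and $P_{r+1}$ maps $\ker\ell_r$ onto $\ker\ell_{r+1}$.

It follows that $P_m\cdots P_1$ maps $V$ onto $\ker\ell_m$. The initial points for which $w_m$ is the first non-simple point therefore lie in finitely many proper subspaces of $V$. Discard these for all $m\le N^2$.

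**Step 2: a potential.** In this step, a *full strategy* specifies a move at every node of its owner. It *permits* a node if it chooses all its owner's edges on the path to that node.

For a profile $\pi$ of full strategies, let $o(\pi)$ be the leaf reached. Assign each other leaf to the owner of the last edge on its path that $\pi$ does not choose. Let $D^i(\pi)$ be the set of leaves assigned to $i$; these are the avoided outcomes of Le Roux and Pauly (2020). Rank the leaves from $1$ to $N$ in increasing order of $u^i$, and put
$$\Phi(\pi)=\sum_{i=1,2}\ \sum_{z\in D^i(\pi)}\operatorname{rank}_i(z)\in[0,N(N-1)].$$

Suppose $\pi'$ differs from $\pi$ only at nodes of $i$ that $\pi^j$ permits. A leaf lies in $D^j$ exactly when its path contains an edge rejected by $j$ after which all edges are chosen. No node after such an edge is permitted by $\pi^j$, so $D^j$ is unchanged. Hence $D^i\cup\{o\}$ is unchanged too, and
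$$\Phi(\pi')-\Phi(\pi)=\operatorname{rank}_i(o(\pi))-\operatorname{rank}_i(o(\pi')).\tag{A.3}$$

Let $\pi^i(s)$ be the full strategy obtained by backward induction against the interior state $w^j(s)/s$, with a fixed rule for ties. It represents $i$'s best response whenever that is unique. While $j$ uses a strategy that does not permit a node, his weights in the subgame at that node stay fixed, and so does the move of $\pi^i(s)$ there.

Choose a sample time in each interval between switches. Suppose $i$ switches at $s$, between the sample times $r$ and $r'$. Pass from $\pi(r)$ to $\pi(r')$ in three steps:

1. Replace $\pi^j(r)$ by $\pi^j(s)$.
2. Replace $\pi^i(r)$ by $\pi^i(r')$.
3. Replace $\pi^j(s)$ by $\pi^j(r')$.

In each step, the other player's full strategy represents the strategy used throughout the corresponding time interval. So (A.3) applies. The first and third steps preserve the outcome. The second improves it for $i$, by (A.2).

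Thus each switch lowers $\Phi$ by at least one. There are at most $N(N-1)$ switches, and by Step 1 all of them are simple.

**Step 3: time.** Suppose player $i$ uses the best response $g^i$ on an interval beginning at $t_0$. On that interval,
$$x^i_t=g^i+e^{-(t-t_0)}(x^i_{t_0}-g^i),$$
so with payoffs in $[0,1]$ she can gain at most $e^{-(t-t_0)}$. Each of the at most $N^2$ intervals therefore contributes at most $\ln(1/\epsilon)$ to the time during which the gap exceeds $\epsilon$. □
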